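# Towards Pessimistic Trajectory Truncation with the Fewest Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Optimization (BLO) with a non-convex follower can be approximated by unrolling $K$ gradient steps, optimizing their starting point, and charging the leader the worst of its $K$ objective values along the way. This is the Pessimistic Trajectory Truncation (PTT) of Liu, Liu, Zeng and Zhang. We ask how many of the $K$ iterates the maximum has to contain. Let $n$ be the dimension of the leader's variable and $\iota$ the largest Morse index of the follower. For a generic smooth follower whose descent direction points into its feasible set, we prove that $n+\iota+1$ equally spaced iterates suffice under diminishing step sizes. This number is optimal: on an open set of followers, $n+\iota$ outputs fail for all continuous descent solvers. Constant step sizes behave differently, and open sets of two-dimensional followers then need arbitrarily many iterates. The main tool is a bound on the length of broken gradient trajectories in generic families, with any number of parameters and arbitrarily degenerate critical points.

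## 1 Introduction

In BLO, a leader minimizes an Upper-Level (UL) objective $F(x,y)$, while the follower's variable $y$ must minimize a Lower-Level (LL) objective $f(x,\cdot)$. In hyperparameter optimization and meta learning, the follower is commonly replaced by finitely many steps of a solver, and the result is differentiated [3]. When $f(x,\cdot)$ is non-convex, the last iterate need not be nearly stationary uniformly in the starting point: a trajectory may wait near a saddle and leave just before the horizon ends.

**Unrolling with an Optimized Initialization.** Liu, Liu, Zeng and Zhang [1] treat the starting point $z$ as a UL variable and minimize $\max_{1\le k\le K}F(x,y_k(x,z))$. Some iterate is nearly stationary, and the maximum includes it. This gives convergence of optimal values and solutions as $K\to\infty$. Their extension to accelerated solvers [2] also keeps all $K$ iterates in the non-convex case. Bolte, Le, Pauwels and Vaiter [4] show that with only the last iterate, stationary points of the surrogate correspond to those of the unconstrained UL objective. The recent analysis of Zhang and Razaviyayn [7] certifies, for a non-convex follower, only the best of all inner iterates.

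**Structural Conditions on the Follower.** Other analyses assume that $f(x,\cdot)$ is Morse or Morse–Bott for every $x$ [4, 5]. Being Morse for every $x$ is not a dense property, because stationary points are created and destroyed as $x$ varies [4, 6]. Jiang et al. [6] therefore work with almost every $x$. That is not enough for PTT, since the minimization over $x$ is free to select an exceptional parameter.

**Gradient Dynamics.** In a generic gradient flow, the index drops along every orbit joining two critical points [8]. Palis and Takens [9] and Dias Carneiro and Palis [10] described generic families with one and two parameters. Our dimension count follows this tradition, but it must work for every $n$ without a classification of singularities. Our constant-step example combines two known ideas: discretization can split a connecting orbit transversally [11], and chains of saddles can delay gradient descent [12].

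**Topological Lower Bounds.** Counting the continuous pieces needed to solve a problem goes back to Lusternik and Schnirelmann and, for algorithms, to Smale [13]. Our lower bound uses a continuous form of Kuhn's cubical Sperner argument [14].

### 1.1 Our Motivations and Contributions

PTT evaluates the UL objective $K$ times per outer iteration, and its guarantee requires $K\to\infty$. For a convex follower, one evaluation suffices [1]. It is natural to ask whether a *fixed* number suffices without convexity, and what determines that number. We know of no earlier study of this question. Our contributions are as follows.

- We prove that $n+\iota+1$ checkpoints, chosen in advance, generically retain the global convergence guarantee of PTT (Theorem 3.2). The number depends neither on the accuracy nor on the number of stationary points. The LL dimension $m$ enters only through $\iota\le m$.
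- We prove a matching lower bound on an open set of followers. It covers all continuous descent solvers, including ones with adaptive stopping times (Theorem 3.3).
- We show that no bound in terms of dimensions holds at a prescribed constant step size, even for $m=2$ (Theorem 3.4).
- Without genericity, we show that $n+m+1$ continuous stopping times always suffice. We also characterize the smooth confining followers for which the last iterate suffices (Theorems 3.5 and 3.6).

## 2 The Proposed Algorithmic Framework

We study the problem
$$
v^*=\min_{x\in\mathcal X,\ y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x)=\arg\min_{y\in\mathcal Y}f(x,y), \tag{1}
$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$. As in [1], the follower is simulated by
$$
y_0(x,z)=z,\qquad y_{k+1}=\mathrm{Proj}_{\mathcal Y}\big(y_k-\alpha_k\nabla_yf(x,y_k)\big). \tag{2}
$$
The residual is $\mathcal R(x,y)=y-\mathrm{Proj}_{\mathcal Y}(y-\nabla_yf(x,y))$. Its zero set in $\mathcal X\times\mathcal Y$ is denoted by $\Sigma$. Thus $\hat{\mathcal S}(x)=\{y:(x,y)\in\Sigma\}$ is the set of LL stationary points.

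### 2.1 Truncation at Checkpoints

For a finite set $I$ of indices, called *checkpoints*, put
$$
\varphi_I(x,z)=\max_{k\in I}F(x,y_k(x,z)).
$$
The surrogate of [1] corresponds to $I=\{1,\dots,K\}$. We use
$$
I_K=\{\lfloor iK/r\rfloor:\ i=1,\dots,r\}, \tag{3}
$$
with $r$ independent of $K$.

> **Algorithm 1** (one outer iteration of checkpointed PTT)
>
> 1. Run (2) for $K$ steps from the current pair $(x,z)$.
> 2. Evaluate $F(x,y_k)$ for $k\in I_K$, and let $\bar k$ be a maximizing index.
> 3. Take a projected gradient step on $(x,z)\mapsto F(x,y_{\bar k}(x,z))$.

### 2.2 General Rules and Their Defect

Our lower bound allows much more than checkpoints. A *rule of size $r$* is a tuple $A=(A_1,\dots,A_r)$ of continuous maps $\mathcal X\times\mathcal Y\to\mathcal Y$. Its surrogate and its *defect* are
$$
\varphi_A(x,z)=\max_iF(x,A_i(x,z)),\qquad e(A)=\max_{x,z}\ \min_i\|\mathcal R(x,A_i(x,z))\|.
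$$
We write $e(I)$ for the defect of $(y_k)_{k\in I}$.

We call $A$ a *descent rule* if each $A_i$ is the endpoint of a continuous homotopy $A_i^t:\mathcal X\times\mathcal Y\to\mathcal Y$, $0\le t\le1$, with
$$
A_i^0(x,z)=z,\qquad f(x,A_i^t(x,z))\le f(x,z).
$$
For example, extend (2) to real times by setting $y_{k+s}=\mathrm{Proj}_{\mathcal Y}(y_k-s\alpha_k\nabla_yf(x,y_k))$ for $0\le s\le1$. Suppose that $\nabla_yf(x,\cdot)$ is $L_f$-Lipschitz and $\alpha_k\le2/L_f$. Then any continuous stopping times $\tau_i(x,z)$ give a descent rule $(y_{\tau_i})_i$. The definition also permits a different solver for each $i$, with complete knowledge of $f$.

## 3 Theoretical Investigations

The proofs are given in the appendix. Throughout, we work under the following form of the hypotheses of [1].

**Assumption 3.1.**

1. $\mathcal X$ and $\mathcal Y$ are compact and convex, with non-empty interiors.
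2. $f$ and $\nabla_yf$ are continuous, and $\nabla_yf(x,\cdot)$ is $L_f$-Lipschitz on $\mathcal Y$.
3. $F$ is *admissible*: it is continuous, and each minimizer $(x,y)$ of $F$ on $\Sigma$ satisfies $y\in\mathcal S(x)$.

In particular, $v^*=\min_\Sigma F$. A sequence of rules $A^K$ is *consistent for $F$* if $\min\varphi_{A^K}\to v^*$ and, for any minimizers $(x_K,z_K)$, every limit point of $x_K$ is optimal for (1).

For steps in a compact subinterval of $(0,2/L_f)$, Lemma 3.1 of [1], applied from $y_1$, gives
$$
e(\{1,\dots,K\})=O(K^{-1/2}). \tag{4}
$$
Here we use that residuals with different step sizes are comparable [15, Theorem 10.9]. The next lemma shows that the defect is exactly what has to be controlled. Its first part is the argument of [1, Theorem 3.1].

**Lemma 3.1.**

1. *If $A^K_i(x,z)=z$ on $\Sigma$ and $e(A^K)\to0$, then $A^K$ is consistent for every admissible $F$.*
2. *For each $\epsilon>0$ there is an admissible $F$ such that $\min\varphi_A\le v^*-1$ for every rule with $e(A)\ge\epsilon$.*

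### 3.1 Convergence Analysis with $n+\iota+1$ Checkpoints

Give $C^\infty=C^\infty(\mathbb R^n\times\mathbb R^m)$ the topology of uniform convergence of all derivatives on compact sets. This space is separable and completely metrizable. A set is *residual* if it contains a countable intersection of dense open sets. Such a set is dense.

At a critical point $p$ of $f(x,\cdot)$, the *index* $\operatorname{ind}p$ and the *corank* are the numbers of negative and of zero eigenvalues of $\nabla^2_{yy}f(x,p)$. A *connection* is a non-constant solution $\gamma:\mathbb R\to\mathbb R^m$ of
$$
\dot y=-\nabla_yf(x,y) \tag{5}
$$
that has limits at $\pm\infty$. These limits are critical points. A *chain of length $N$* consists of connections $\gamma_1,\dots,\gamma_N$ for the same $x$, with $\gamma_i(-\infty)=p_{i-1}$ and $\gamma_i(+\infty)=p_i$.

**Theorem 3.1.** *There is a residual set $\mathcal G\subset C^\infty$ such that, for every $f\in\mathcal G$ and every $x\in\mathbb R^n$:*

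1. *$f(x,\cdot)$ has at most $n$ degenerate critical points;*
2. *every chain satisfies $N\le n+\operatorname{ind}p_0-\operatorname{ind}p_N$.*

Thus each UL coordinate can lengthen a chain by at most one connection.

We call $f\in C^\infty$ *confining* if $\langle\nabla_yf(x,y),\nu\rangle>0$ for all $x\in\mathcal X$, all $y\in\partial\mathcal Y$ and all outward unit normals $\nu$ at $y$. This expresses that $\mathcal Y$ is a large set whose constraint is inactive, as in the learning applications of [1]. The confining functions form an open set $\mathcal F$. Their stationary points are interior critical points, and $\iota(f)$ denotes the largest index on $\Sigma$.

Let $t_k=\alpha_0+\dots+\alpha_{k-1}$. Our main convergence result is the following.

**Theorem 3.2.** *Let $f\in\mathcal F\cap\mathcal G$ and $r=n+\iota(f)+1$.*

1. *For each $\epsilon>0$ there is $\delta>0$ with the following property. If all steps lie in $(0,\delta]$, and $t_{k_1}$ and all differences $t_{k_{i+1}}-t_{k_i}$ are at least $1/\delta$, then $e(\{k_1,\dots,k_r\})\le\epsilon$.*
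2. *If $\alpha_k=\alpha(k+1)^{-p}$ with $\alpha>0$ and $0<p<1$, then the checkpoints (3) are consistent for every admissible $F$.*
3. *Let $F$ be admissible, and let $\nabla^2_{yy}f$ be nonsingular at every solution of (1). Then the checkpoints (3) are consistent for $F$ at every sufficiently small constant step size.*

For instance, if $f(x,\cdot)$ is strongly convex along a fixed subspace of codimension $q$, then generically $n+q+1$ checkpoints suffice, whatever $m$ is.

### 3.2 Limits of Continuous Solvers and of Constant Steps

The number in Theorem 3.2 cannot be reduced by changing the descent solver or by shrinking the residual set.

**Theorem 3.3.** *Let $1\le\iota\le m$. There are $\epsilon>0$ and a non-empty open set $\mathcal U\subset\mathcal F$ such that, for every $f\in\mathcal U$, we have $\iota(f)\le\iota$ and every descent rule of size at most $n+\iota$ has defect at least $\epsilon$.*

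On $\mathcal U\cap\mathcal G$, the least sufficient size is therefore exactly $n+\iota+1$. By Lemma 3.1(2), a single UL objective defeats all smaller descent rules for a given $f\in\mathcal U$.

The analysis in [1] permits any constant step below $2/L_f$. With finitely many checkpoints, no condition of the form $\alpha\le c/L_f$ is enough.

**Theorem 3.4.** *Let $m\ge2$ and $N\ge1$. There is $f_N\in\mathcal F$, with $L=\sup\|\nabla^2_{yy}f_N\|<\infty$, that has the following property. For every constant step $\alpha\in(0,1/L)$, each neighborhood of $f_N$ contains a non-empty open set of followers satisfying*
$$
\iota(f)\le2,\qquad \inf_{1\le|I|\le N}e(I)>0 .
$$

For a generic follower in this open set, $n+3$ checkpoints succeed with diminishing steps. At step size $\alpha$, every placement of $N$ checkpoints fails, at every horizon.

### 3.3 Theoretical Findings without Genericity

If the checkpoints may depend continuously on $(x,z)$, Assumption 3.1 alone gives a bound.

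**Theorem 3.5.** *For every $K\ge1$ and $\epsilon>0$ there are $n+m+1$ continuous stopping times $\tau_i:\mathcal X\times\mathcal Y\to[1,K]$ with*
$$
e\big((y_{\tau_i})_i\big)\le e(\{1,\dots,K\})+\epsilon .
$$

Together with (4) and Theorem 3.3, this shows that the worst-case size of a descent rule under Assumption 3.1 is exactly $n+m+1$. These stopping times use global knowledge of $f$, unlike the checkpoints (3).

Finally, the maximum is dropped in [1] when the follower is convex. For confining followers, the exact condition is as follows.

**Theorem 3.6.** *Let $f\in\mathcal F$, and let the steps lie in a compact subinterval of $(0,2/L_f)$. The last iterate is consistent for every admissible $F$ if and only if $\hat{\mathcal S}(x)=\mathcal S(x)$ for every $x\in\mathcal X$.*

**Remark 3.1.** Continuity is essential in Theorem 3.3. Selecting the iterate with the smallest residual needs only one evaluation of $F$, but the resulting surrogate is in general discontinuous.

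## 4 Explicit Instances

This section constructs the followers for Theorems 3.3 and 3.4. An affine change of $x$ lets us assume $[0,1]^n\subset\mathcal X$. Translating and dilating $y$, while multiplying $f$ by the square of the dilation factor, conjugates (2) without changing the steps. We may therefore assume that $\mathcal Y$ contains an arbitrarily large ball about the origin.

Both instances have the form $\|y\|^2+q(x,y')$, where $y=(y',y'')$ and $q$ is smooth and compactly supported in $y'$. Such a function is confining once the ball is large. Its Hessian is positive definite in the $y''$ directions, so all nearby followers have $\iota(f)\le\dim y'$.

### 4.1 Gates on a Thickened Torus

Let $y'\in\mathbb R^\iota$. Some bounded open subset of $\mathbb R^\iota$ has smooth coordinates
$$
(s,\theta)\in(-2,n+2)\times(\mathbb R/\mathbb Z)^{\iota-1}.
$$
To obtain one, start from an interval. Then repeatedly translate the set into $\{y_1>0\}$ and replace $y_1$ by $(y_1\cos2\pi\theta_j,\,y_1\sin2\pi\theta_j)$.

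Choose a smooth $\beta:\mathbb R\to[0,1]$, supported in $(-\frac14,\frac14)$ and non-increasing on $[0,\infty)$, with $\beta(0)=1$. For $-1\le s\le n+1$, set
$$
\begin{aligned}
f_{\rm gate}={}&-s+2\beta(s)+(n+5)\Big[\beta(s+1)+\sum_{l=1}^nx_l\beta(s-l)+\beta(s-n-1)\Big]\\
&+\frac1\iota\sum_{j=1}^{\iota-1}\sin^2\pi\theta_j+\|y''\|^2 .
\end{aligned}\tag{6}
$$
Extend this to the above form with a cutoff. The coordinate $x_l$ operates a gate at $s=l$, which is open for $x_l=0$ and closed for $x_l=1$.

### 4.2 A Staircase of Saddles

Let $y'\in\mathbb R^2$. Join points $p_0,\dots,p_N$ by unit segments that point alternately right and up. Near the $i$-th segment, use the coordinate $t$ along it, running from $0$ to $1$, and the normal coordinate $v$. Put
$$
h=-i+\phi(t)+\kappa(t)v^2. \tag{7}
$$
Here $\phi$ and $\kappa$ are smooth, $\phi'<0$ on $(0,1)$, and
$$
(\phi,\kappa)=(1-t^2,\ 1)\ \text{ near }t=0,\qquad (\phi,\kappa)=((t-1)^2,\ -1)\ \text{ near }t=1 .
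$$
The formulas for consecutive segments agree near their common corner. Extend $h$ from a thin neighborhood of the staircase so that $h=\|y'\|^2$ outside a compact set, and let $f_N=h(y')+\|y''\|^2$. Every corner is a saddle of index one.

## 5 Conclusion

The number of iterates that PTT needs is governed by the UL dimension and the LL Morse index. Generically $n+\iota+1$ suffice with diminishing steps, this is optimal among continuous descent solvers, and a prescribed constant step admits no such bound.

Like the guarantees in [1], our results concern minimizers of the surrogate, not the outer iteration. Theorem 3.2 reduces the number of UL evaluations, but gives no rate in $K$. Whether it extends to active LL constraints remains open.

# Appendix

Sections A, B and C contain the proofs for Sections 3.1, 3.2 and 3.3, respectively. Section A begins with Lemma 3.1.

## A Proof of Results in Section 3.1

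### A.1 Proof of Lemma 3.1

(1) Evaluating the surrogate at a minimizer of $F$ on $\Sigma$ gives $\min\varphi_{A^K}\le v^*$. At a minimizer $(x_K,z_K)$, choose an output $w_K$ with residual at most $e(A^K)$. Then
$$
F(x_K,w_K)\le\min\varphi_{A^K}\le v^*.
$$
Every limit point of $(x_K,w_K)$ lies in $\Sigma$, so it has value $v^*$. By admissibility it solves (1). Compactness gives both assertions.

(2) Let $F=f-\rho\|\mathcal R\|$ with $\rho=(1+\max f-\min f)/\epsilon$, the extrema being over $\mathcal X\times\mathcal Y$. On $\Sigma$ we have $F=f$, so the minimizers of $F$ there are the joint minimizers of $f$. Hence $F$ is admissible and $v^*=\min f$. At a pair attaining $e(A)$, we have $\varphi_A\le\max f-\rho\epsilon=v^*-1$. ∎

### A.2 Proof of Theorem 3.1

We use three auxiliary lemmas, each a version of a standard tool. The first measures how many parameters degenerate critical points use up. For $c=(c_0,\dots,c_N)$, let $M_f(c)$ be the set of $(x,q_0,\dots,q_N)$ such that the $q_l$ are distinct critical points of $f(x,\cdot)$ with coranks $c_l$.

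**Lemma A.1.** *Fix $N\ge0$. For a dense set of $f\in C^\infty$, every $M_f(c)$ is empty or a manifold of dimension $n-\sum_lc_l(c_l+1)/2$.*

*Proof.* Polynomials $P(y)$ of degree at most $4N+2$ realize arbitrary 2-jets at $N+1$ distinct points. To prescribe the jet at $q_l$ alone, multiply $\prod_{j\ne l}\|y-q_j\|^4$ by a quadratic polynomial. Hence
$$
(P,x,q)\mapsto\big(\nabla_y(f+P)(x,q_l),\ \nabla^2_{yy}(f+P)(x,q_l)\big)_{l=0}^N
$$
is a submersion where the $q_l$ are distinct. Symmetric matrices of corank $c_l$ form a submanifold of codimension $c_l(c_l+1)/2$. By the parametric transversality theorem, $f+P$ has the stated property for almost every $P$. ∎

The second lemma bounds the size of stable and unstable sets. For a symmetric matrix $H$, let $E^+$ and $E^-$ be the spans of its eigenvectors with eigenvalues $\ge0$ and $\le0$. If $H$ has index $u$ and corank $c$, their dimensions are $m-u$ and $u+c$.

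**Lemma A.2.** *Suppose that the nonzero eigenvalues of $H$ have modulus at least $8\delta>0$, and that $\|\nabla^2_{yy}f-H\|\le\delta$ on a product $U\times B$ of closed balls. Let $W^+$, respectively $W^-$, be the set of $(x,y)\in U\times B$ whose forward, respectively backward, solution of (5) stays in $B$. Then $W^\pm$ is the graph of a Lipschitz map over a subset of $\mathbb R^n\times E^\pm$.*

*Proof.* Let $\Delta(t)$ be the difference of two forward solutions staying in $B$, with parameters $x$ and $x'$. Then
$$
\dot\Delta=-H\Delta+\omega,\qquad \|\omega\|\le\delta(\|\Delta\|+\zeta),\qquad \zeta=C\|x-x'\|,
$$
where $C=\delta^{-1}\max_{U\times B}\|\nabla^2_{xy}f\|$.

Let $a$ and $b$ be the norms of the components of $\Delta$ in $(E^+)^\perp$ and $E^+$, and put $Q=a^2-b^2-\zeta^2$. While $Q>0$, we have $b,\zeta<a$. Hence $\|\omega\|\le3\delta a$ and
$$
\tfrac12\dot Q\ge8\delta a^2-(a+b)\|\omega\|\ge2\delta a^2\ge2\delta Q .
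$$
Since $Q$ is bounded, $Q(0)\le0$. This is the Lipschitz graph property for $W^+$. For $W^-$, apply the result to $-f$. ∎

The third lemma moves the endpoint of a trajectory by changing the objective.

**Lemma A.3.** *Let $h$ be smooth, let $\gamma:[-T,T]\to\mathbb R^m$ be a non-constant solution of $\dot y=-\nabla h(y)$, and let $D$ be a neighborhood of $\gamma(0)$. For smooth $g$ compactly supported in $D$, consider the solution for $h+\lambda g$ with the same initial value $\gamma(-T)$. Let $V(g)$ be the derivative of its endpoint at $\lambda=0$. Then there are $g_1,\dots,g_{m-1}$ such that $V(g_1),\dots,V(g_{m-1}),\dot\gamma(T)$ is a basis of $\mathbb R^m$.*

*Proof.* Let $J(t)$ be the linearized flow along $\gamma$ from time $t$ to time $T$. Then
$$
V(g)=-\int_{-T}^TJ(t)\nabla g(\gamma(t))\,dt,\qquad J(t)\dot\gamma(t)=\dot\gamma(T).
$$
Take $\eta\ne0$ orthogonal to $\dot\gamma(T)$. The field $\psi(t)=J(t)^\top\eta$ is nowhere zero and is normal to the embedded arc $\gamma$.

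In tubular coordinates near $\gamma(0)$, put
$$
g(\gamma(t)+v)=\chi(t)\chi_1(v)\langle\psi(t),v\rangle,\qquad v\perp\dot\gamma(t).
$$
Here $\chi,\chi_1\ge0$ are cutoffs with small supports, equal to one near zero. Then $\nabla g(\gamma(t))=\chi(t)\psi(t)$, so $\langle\eta,V(g)\rangle=-\int\chi\|\psi\|^2\ne0$. Thus the vectors $V(g)$ and $\dot\gamma(T)$ span $\mathbb R^m$. ∎

**Proof of part (1).** For an integer $k\ge1$, consider the functions that have, for some $\|x\|\le k$, at least $n+1$ degenerate critical points of norm at most $k$ and mutual distance at least $1/k$. This set is closed. It has empty interior by Lemma A.1 with $N=n$. We remove these sets for all $k$.

**Proof of part (2).** The *type* of a chain is the sequence $(u_l,c_l)_{l=0}^N$ of the indices and coranks of $p_0,\dots,p_N$. There are countably many types. Fix one with
$$
N>n+u_0-u_N. \tag{8}
$$
The tuples $(f,x,\gamma_1,\dots,\gamma_N)$ of this type form a subspace of the separable metric space
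$$
C^\infty\times\mathbb R^n\times C([-\infty,\infty],\mathbb R^m)^N.
$$
By the Lindelöf property, it suffices to prove the following for each tuple $(f^0,x^0,\gamma_1,\dots,\gamma_N)$: the functions in all nearby tuples of this type belong to one closed set $\mathcal C\subset C^\infty$ with empty interior.

*Step 1: local data.* The function $f^0(x^0,\cdot)$ decreases strictly along the chain. So the connections are disjoint and the $p_l$ are distinct. Choose a closed ball $D_i$ about $\gamma_i(0)$ that misses every $p_l$ and every other connection.

Put $H_l=\nabla^2_{yy}f^0(x^0,p_l)$, and let $8\delta>0$ be a lower bound for the moduli of the nonzero eigenvalues of all $H_l$. Choose disjoint closed balls $B_l$ about the $p_l$, missing all $D_i$, on which $\|\nabla^2_{yy}f^0(x^0,\cdot)-H_l\|<\delta$. Let $B_l'$ be the concentric closed ball of half the radius. Choose $T$ so that $\gamma_i$ lies in $\operatorname{int}B'_{i-1}$ for $t\le-T$ and in $\operatorname{int}B'_i$ for $t\ge T$.

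Lemma A.3 supplies functions $g_{ij}$ supported in $D_i$. For $\lambda\in\mathbb R^{N(m-1)}$, write $f_\lambda=f+\sum\lambda_{ij}g_{ij}$. For $a\in(\mathbb R^m)^N$ and $t\in\mathbb R^N$, let $\Psi_f(x,a,\lambda,t)\in(\mathbb R^m)^N$ be the tuple of points reached from $a_i$ after time $t_i$ under the flow of $-\nabla_yf_\lambda(x,\cdot)$.

At $f=f^0$, $x=x^0$, $a_i=\gamma_i(-T)$, $\lambda=0$ and $t_i=2T$, the square matrix $\partial_{(\lambda,t)}\Psi_f$ is block diagonal and invertible. We can therefore choose a closed neighborhood $\mathcal V$ of $f^0$, a closed ball $U$ about $x^0$, and closed balls $O_i$ about $\gamma_i(-T)$ so that, for all $f\in\mathcal V$, $x\in U$ and $a_i\in O_i$:

- $\|\nabla^2_{yy}f-H_l\|\le\delta$ on $U\times B_l$;
- $\nabla_yf(x,a_i)\ne0$;
- at $\lambda=0$ and $t_i=2T$, the map $\Psi_f$ is defined and $\partial_{(\lambda,t)}\Psi_f$ is invertible.

*Step 2: the closed set.* Let $\mathcal C$ consist of those $f\in\mathcal V$ for which there are $x\in U$, $q_l\in B_l$ and $a_i\in O_i$ such that:

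- $q_l$ is a critical point of $f(x,\cdot)$ of corank at least $c_l$;
- the solution of (5) with $y(-T)=a_i$ lies in $B'_{i-1}$ for $t\le-T$ and in $B'_i$ for $t\ge T$.

Compactness and continuous dependence of solutions show that $\mathcal C$ is closed. It contains the function in every nearby tuple of our type. The Hessian bound forces the corank of $q_l$ to equal $c_l$.

*Step 3: counting dimensions.* Suppose that $\mathcal C$ has non-empty interior. Choose an interior point $f$ as in Lemma A.1, and let $M=M_f(c)$. Then $f_\lambda\in\mathcal C$ for all $\lambda$ in a ball about zero.

All $f_\lambda$ agree with $f$ near $U\times B_l$. Hence they have the same critical points there, and the same sets $W_l^\pm$ from Lemma A.2. Define
$$
Z=\big\{(x,a,b):\ (x,q)\in M\text{ for some }q,\ \ (x,a_i)\in W^-_{i-1},\ \ (x,b_i)\in W^+_i\ \text{ for all }i\big\}.
$$
By Lemma A.2, $Z$ is a locally Lipschitz image of a subset of $M\times\prod_{i=1}^N(E^-_{i-1}\times E^+_i)$. Its Hausdorff dimension is therefore at most
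$$
\begin{aligned}
n-\sum_{l=0}^N\frac{c_l(c_l+1)}2+\sum_{i=1}^N(u_{i-1}+c_{i-1}+m-u_i)
&\le n+u_0-u_N+Nm\\
&<N(m+1),
\end{aligned}
$$
where the last inequality is (8).

Let $\Omega$ be the open set on which $\Psi_f$ is defined and $\partial_{(\lambda,t)}\Psi_f$ is invertible. On $\Omega$, the map $(x,a,\lambda,t)\mapsto(x,a,\Psi_f)$ is a local diffeomorphism. The preimage $\tilde Z\subset\Omega$ of $Z$ thus also has dimension less than $N(m+1)$. Consequently its image under the smooth map
$$
(x,a,\lambda,t)\mapsto\big(\lambda,\ t,\ (f(x,a_i))_{i=1}^N\big)\in\mathbb R^{N(m+1)} \tag{9}
$$
has Lebesgue measure zero.

*Step 4: contradiction.* Fix a small $\lambda$. Let $x$ and solutions $\tilde\gamma_i$ witness that $f_\lambda\in\mathcal C$. For all $s_i$ near $0$ and $t_i$ near $2T$, we have
$$
\big(x,\ (\tilde\gamma_i(-T+s_i))_i,\ \lambda,\ t\big)\in\tilde Z .
$$
Indeed, this point lies in $\Omega$ because $f_\lambda\in\mathcal V$. The tails stay in the balls $B_l$ because of the margin between $B_l'$ and $B_l$.

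Each value $f(x,\tilde\gamma_i(-T+s_i))$ is strictly decreasing in $s_i$. Hence, for every small $\lambda$, the section of the image of $\tilde Z$ under (9) has non-empty interior in $\mathbb R^{2N}$. This contradicts Fubini's theorem. So $\mathcal C$ has empty interior. ∎

### A.3 Proof of Theorem 3.2

**Part (1).** First, the projection in (2) is inactive for all sufficiently small steps. Otherwise there are $(x_j,y_j)\in\mathcal X\times\mathcal Y$ and $\alpha_j\to0$ with $w_j=y_j-\alpha_j\nabla_yf(x_j,y_j)\notin\mathcal Y$. Let $\nu_j$ be the unit vector along $w_j-\mathrm{Proj}_{\mathcal Y}w_j$. It is an outward normal at $\mathrm{Proj}_{\mathcal Y}w_j$, and $\langle w_j-y_j,\nu_j\rangle>0$. Thus $\langle\nabla_yf(x_j,y_j),\nu_j\rangle<0$, which contradicts confinement in the limit.

Suppose that the assertion fails for some $\epsilon$. For each $j$, take a run with parameter $x_j$ that meets the conditions for $\delta=1/j$ and has residual greater than $\epsilon$ at all $r$ checkpoints. Continue it after the last checkpoint with step $1/j$. We may assume $x_j\to x$. Put $h=f(x,\cdot)$.

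Let $\xi_j:[0,\infty)\to\mathcal Y$ be the polygon that takes the value $y_k$ at time $t_k$. For large $j$, the projection is inactive and the steps are at most $1/L_f$, so $f(x_j,\xi_j(t))$ is non-increasing in $t$. The Arzelà–Ascoli theorem and uniqueness for (5) give the following fact.

> **(E)** If $s_j\to\infty$ and $\xi_j(s_j)\to w$, then $\xi_j(s_j+\cdot)$ converges, locally uniformly on $\mathbb R$, to the solution of (5) through $w$. This solution stays in $\mathcal Y$.

By Theorem 3.1(1), the critical set of $h$ is countable. The limit sets of a bounded gradient trajectory are connected sets of critical points, so here they are single points. The solution in (E) is therefore a connection whenever $w$ is not critical. By Theorem 3.1(2), every chain in $\mathcal Y$ has length at most $r-1$.

A *list of length $N$* consists of a subsequence of the runs and times $s_j^1<\dots<s_j^N$ such that $s_j^1\to\infty$, $s_j^{i+1}-s_j^i\to\infty$, and each $\xi_j(s_j^i)$ converges to a non-critical point. Since $\|\mathcal R\|\le\|\nabla_yf\|$, the checkpoints give a list of length $r$.

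By (E), a list determines connections $\gamma_1,\dots,\gamma_N$. By monotonicity, the values $h(\gamma_i(+\infty))$ decrease strictly with $i$. Call $i<N$ a *gap* if $p=\gamma_i(+\infty)$ differs from $q=\gamma_{i+1}(-\infty)$. The gaps cut the list into chains, so a list with $g$ gaps satisfies
$$
N\le(g+1)(r-1). \tag{10}
$$

*A new term can be inserted at any gap.* Choose $0<\eta<\|p-q\|$ so that the sphere of radius $\eta$ about $p$ contains no critical point. If $p$ is nondegenerate, also require that the ball it bounds contain no other critical point. Choose $\ell_j\to\infty$ so slowly that $s^i_j+\ell_j<s_j^{i+1}-\ell_j$ and
$$
\xi_j(s^i_j+\ell_j)\to p,\qquad \xi_j(s^{i+1}_j-\ell_j)\to q .
$$
Let $\sigma_j$ be the first time between these two at which $\xi_j$ meets the sphere. After passing to a subsequence, inserting $\sigma_j$ gives a longer list.

Applying (E) at the critical point $p$ shows that $\sigma_j-(s_j^i+\ell_j)\to\infty$. Hence the new connection stays in the ball for all $t\le0$. If $p$ is nondegenerate, the new connection starts at $p$, and the number of gaps does not increase.

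Starting from any list, keep inserting at gaps whose point $p$ is nondegenerate. By (10), this process stops. The remaining gaps have distinct degenerate points $p$, so there are at most $n$ of them. Thus every list has length at most $(n+1)(r-1)$.

A longest list therefore exists. It has no gap, so it gives a chain of length at least $r$. This is a contradiction.

**Part (2).** Given $\epsilon$, take $\delta$ from part (1), and choose $k_0$ such that $\alpha_k\le\delta$ for $k\ge k_0$. Regard $y_{k_0}$ as the initial point. The times between the checkpoints (3) grow like $K^{1-p}$, so $e(I_K)\le\epsilon$ for large $K$. Now apply Lemma 3.1(1).

**Part (3).** The solution set of (1) is compact. By the implicit function theorem, it has a finite cover by relatively open sets $U\times B(y^*,\eta)$ with the following property. The closed ball of radius $2\eta$ about $y^*$ lies in $\operatorname{int}\mathcal Y$. For each $x\in\overline U$, it contains exactly one critical point of $f(x,\cdot)$, and that point lies in $B(y^*,\eta)$.

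By compactness, we can choose $\epsilon>0$ such that:

- every point with $F\le v^*$ and $\|\mathcal R\|\le\epsilon$ lies in this cover;
- $\|\mathcal R\|>\epsilon$ on each set $\overline U\times\{\eta\le\|y-y^*\|\le2\eta\}$.

Take $\delta$ from part (1). Let the constant step $\alpha\le\min(\delta,1/L_f)$ be so small that one iteration moves less than every $\eta$.

Let $(x_K,z_K)$ minimize $\varphi_{I_K}$, and write $k_i=\lfloor iK/r\rfloor$. Every subsequence has a further subsequence along which $x_K\to x$ and $y_{k_i+l}(x_K,z_K)\to w_{i,l}$ for all $i$ and all $l\in\mathbb Z$. For some $i$, the whole two-sided orbit $(w_{i,l})_l$ has residual at most $\epsilon$. Otherwise, suitably shifted checkpoints $k_i+l_i$ would contradict part (1).

Since $F(x,w_{i,0})\le v^*$, the point $(x,w_{i,0})$ lies in one of the sets $U\times B(y^*,\eta)$. The orbit cannot cross the surrounding annulus, so it stays in $B(y^*,\eta)$. By the descent inequality, its squared increments are summable. It therefore tends at both ends to the unique critical point in the ball.

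Hence $f(x,\cdot)$ is constant along the orbit, and $(x,w_{i,0})\in\Sigma$. The proof of Lemma 3.1(1) now gives consistency. ∎

## B Proof of Results in Section 3.2

### B.1 Proof of Theorem 3.3

We use the Poincaré–Miranda theorem [16]. It states that $d$ continuous functions on a $d$-dimensional box have a common zero if, for each $l$, the $l$-th function is non-positive on one of the two faces normal to the $l$-th axis and non-negative on the other.

*The open set.* Let $\mathcal N$ be the compact set of $(x,y)\in[0,1]^n\times\mathcal Y$ with $-1\le s\le n+1$ that satisfy at least one of the following conditions:

- $0\le s\le\frac12$, or $s\in\frac12+\mathbb Z$;
- $x_l=0$ and $|s-l|\le\frac12$ for some $1\le l\le n$;
- $\theta_j=\frac14$ for some $j$.

In the first two cases $\partial_sf_{\rm gate}\le-1$, and in the third $\partial_{\theta_j}f_{\rm gate}\ne0$. So $\mathcal N$ contains no stationary point of $f_{\rm gate}$. Choose $\epsilon>0$ and an open neighborhood $\mathcal U\subset\mathcal F$ of $f_{\rm gate}$ whose members satisfy
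$$
\iota(f)\le\iota,\qquad \|\mathcal R\|>\epsilon\ \text{ on }\mathcal N,\qquad |f-f_{\rm gate}|<\tfrac14\ \text{ on }\mathcal X\times\mathcal Y .
$$
Let $f\in\mathcal U$, and let $A$ be a descent rule of size $r$ with $e(A)<\epsilon$. We show that $r\ge n+\iota+1$.

*Barriers.* Consider inputs with $x\in[0,1]^n$, $|s|\le\frac12$ and $y''=0$. At these inputs $f_{\rm gate}\le\frac72$. On the walls $s=-1$ and $s=n+1$ we have $f_{\rm gate}\ge4$, and the same holds on $s=l$ when $x_l=1$. The descent homotopies cannot reach these walls. Inputs with $s=\pm\frac12$ have $f_{\rm gate}\le\frac32$, so their homotopies cannot reach $s=0$ either, where $f_{\rm gate}\ge2$.

In particular, the homotopies stay in the domain of the coordinates $(s,\theta)$. Regard the input angles as real numbers, and lift the angles continuously along each homotopy. Denote the resulting coordinates of the $i$-th output by $s_i$ and $\theta_{ij}$.

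The displacements $\theta_{ij}-\theta_j$ are continuous and periodic in $\theta$. Hence they are bounded in modulus by $b-1$ for some $b\ge1$. Restrict the inputs $(x,s,\theta)$ to the box
$$
[0,1]^n\times[-\tfrac12,\tfrac12]\times[-b,b]^{\iota-1},
$$
which has dimension $n+\iota$.

*Averaged labels.* Give the $i$-th output a weight $w_i$ proportional to $\max(0,\epsilon-\|\mathcal R(x,A_i)\|)$, with $\sum_iw_i=1$. These weights are well defined and continuous because $e(A)<\epsilon$. Put $\Gamma_{-1}=1$ and
$$
\Gamma_l=\sum_iw_i\mathbf 1[s_i>l+\tfrac12]\quad(0\le l\le n),\qquad
\Theta_j=\sum_iw_i\mathbf 1[\theta_{ij}>\tfrac14]\quad(1\le j<\iota).
$$
An indicator can jump only where the corresponding output lies in $\mathcal N$, and its weight vanishes there. So $\Gamma_l$ and $\Theta_j$ are continuous.

The barriers, the definition of $\mathcal N$ and the choice of $b$ give the following values on the faces of the box.

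| Input coordinate | On one face | On the opposite face |
|---|---|---|
| $s$ | $\Gamma_0=0$ at $s=-\frac12$ | $\Gamma_0=\Gamma_{-1}$ at $s=\frac12$ |
| $x_l$ | $\Gamma_l=0$ at $x_l=1$ | $\Gamma_l=\Gamma_{l-1}$ at $x_l=0$ |
| $\theta_j$ | $\Theta_j=0$ at $\theta_j=-b$ | $\Theta_j=1$ at $\theta_j=b$ |

For any $\tau_l,\sigma_j\in(0,1)$, the Poincaré–Miranda theorem therefore gives a common zero of the functions $\Gamma_l-\tau_l\Gamma_{l-1}$ and $\Theta_j-\sigma_j$. So the range of $(\Gamma,\Theta)$ contains the open set
$$
\{1>\Gamma_0>\dots>\Gamma_n>0\}\times(0,1)^{\iota-1}\subset\mathbb R^{n+\iota}.
$$

On the other hand, each value of $(\Gamma,\Theta)$ is a convex combination of $r$ points of $\{0,1\}^{n+\iota}$. The range thus lies in finitely many affine subspaces of dimension at most $r-1$. Hence $r-1\ge n+\iota$. ∎

### B.2 Proof of Theorem 3.4

We use the following standard facts about a $C^1$ embedding $G$ [17, Chapters 6 and 18].

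- Hyperbolic fixed points, and transversal heteroclinic orbits between them, persist under $C^1$-small perturbations.
- Finitely many hyperbolic fixed points of the same index, together with finitely many transversal heteroclinic orbits between them, form a compact hyperbolic set.
- (Shadowing lemma.) Given a compact hyperbolic set and $\delta>0$, there is $\delta'>0$ such that every two-sided sequence in the set with $\|G(u_k)-u_{k+1}\|\le\delta'$ stays within $\delta$ of a true orbit.

*Making the staircase transversal.* Since $\alpha L<1$, the map $G=\mathrm{id}-\alpha\nabla_yf_N$ is a diffeomorphism. By (7), it preserves each segment of the staircase and moves its interior points from $p_{i-1}$ towards $p_i$. Along the segment, $DG$ is diagonal in the coordinates $(t,v,y'')$. Let $w_i$ be the midpoint of the $i$-th segment.

For each $i$, add the term $\eta\chi_i(y')(t-\frac12)v$ to $f_N$, where $\eta\ne0$ is small. The cutoff $\chi_i$ equals one near $w_i$. Its support contains no corner and no other point of the orbits of the midpoints.

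The added gradient vanishes at $w_i$, so these orbits are unchanged. Along them, $DG$ changes only at the points $w_i$, where it acquires the $(t,v)$ off-diagonal entries $-\alpha\eta$. Hence, at $G(w_i)$, the unstable curve of $p_{i-1}$ has tangent
$$
\big(1-\alpha\phi''(\tfrac12),\ -\alpha\eta,\ 0\big).
$$
The stable manifold of $p_i$ has tangent space $\{v=0\}$ there. The intersection is transversal.

Fix $x\in\mathcal X$. Let $f$ lie in a small open neighborhood of the perturbed function, and now write $G=\mathrm{id}-\alpha\nabla_yf(x,\cdot)$. Then $\iota(f)\le2$, and $G$ has saddles $p_0,\dots,p_N$ of index one, joined by transversal heteroclinic orbits through points $w_1,\dots,w_N$. These form a compact hyperbolic set in $\operatorname{int}\mathcal Y$. Since $\eta$ is arbitrarily small, such open sets occur in every neighborhood of $f_N$.

*Defeating every schedule.* Suppose that $|I_j|\le N$ and $e(I_j)\to0$. Pass to a subsequence on which $|I_j|$ is constant and each difference of consecutive checkpoints is either constant or tends to infinity. Then
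$$
I_j=\bigcup_{i=1}^{N'}(k^i_j+J_i),\qquad N'\le N,\qquad k^{i+1}_j-k^i_j\to\infty,
$$
with fixed finite sets $J_i$.

For $k\in\mathbb Z$, put $u_k=G^{k-k^i_j}(w_i)$, where $i$ is the smallest index minimizing $|k-k^i_j|$. This sequence jumps only midway between two clusters. At such a jump, both points tend to the same saddle as $j\to\infty$.

By the shadowing lemma, the sequence is uniformly within $o(1)$ of a true orbit. For large $j$ that orbit lies in $\operatorname{int}\mathcal Y$, so it is a run of (2) from some $z_j\in\mathcal Y$. For every $i$ and every $l\in J_i$,
$$
y_{k^i_j+l}(x,z_j)\to G^l(w_i).
$$
None of these finitely many limits is stationary. This contradicts $e(I_j)\to0$. ∎

## C Proof of Results in Section 3.3

### C.1 Proof of Theorem 3.5

We use the shifted grids familiar from dimension theory [18]. Put $d=n+m$. The relatively open sets
$$
O_k=\{(x,z):\ \|\mathcal R(x,y_k(x,z))\|<e(\{1,\dots,K\})+\epsilon\},\qquad 1\le k\le K,
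$$
cover $\mathcal X\times\mathcal Y$. Choose $\delta$ so that $\delta\sqrt d$ is below a Lebesgue number of this cover.

For $i=0,\dots,d$, take the cubical grid whose walls lie at $\delta(\mathbb Z+\frac i{d+1})$ in each coordinate. Delete all points at distance less than $\frac{\delta}{2(d+1)}$ from its walls. What remains is a family of disjoint closed cubes. Each coordinate of a point causes its deletion in at most one grid. Every point therefore survives in at least one of the $d+1$ grids.

The intersection of each remaining cube with $\mathcal X\times\mathcal Y$ lies in some $O_k$. For cubes of grid $i$, set $\tau_i=k$ on that intersection. Extend $\tau_i$ to a continuous function with values in $[1,K]$ by Tietze's theorem. At every $(x,z)$, one of the points $y_{\tau_i}$ has the required residual. ∎

### C.2 Proof of Theorem 3.6

By Lemma 3.1, the last iterate is consistent for every admissible $F$ exactly when $e(\{K\})\to0$.

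Suppose that $\hat{\mathcal S}(x)=\mathcal S(x)$ for all $x$. The continuous functions $\|\mathcal R(x,y)\|$ and $f(x,y)-\min_{\mathcal Y}f(x,\cdot)$ then have the same zero set on the compact set $\mathcal X\times\mathcal Y$. So each is uniformly small when the other is small enough. By (4), some iterate up to time $K$ has a uniformly small objective gap. The gap does not increase along (2), so $e(\{K\})\to0$.

Conversely, suppose that $e(\{K\})\to0$, and fix $x$. The compact connected sets $y_K(x,\mathcal Y)$ contain $\hat{\mathcal S}(x)$ and converge to it in the Hausdorff distance. Hence $\hat{\mathcal S}(x)$ is connected.

Its image under $f(x,\cdot)$ is an interval. By Sard's theorem this interval has measure zero, so it is a single point. Since $\hat{\mathcal S}(x)$ contains a global minimizer, $\hat{\mathcal S}(x)=\mathcal S(x)$. ∎
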